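# Memory-Free Correlated Noise Is Equivalent to One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-λCGD improves on DP-SGD without storing noise, because it replays earlier noise from a pseudorandom seed. We ask whether pseudorandomness is necessary for this, and how much memory it saves. We consider arbitrary mechanisms that release $n$ prefix sums of $d$-dimensional, large-batch gradients under $k$ participations, keeping only $s$ secret bits between iterations. For $s=o(d)$, we prove that an efficient mechanism can improve on the maximum error of DP-SGD by a constant factor if and only if one-way functions exist. Against unbounded adversaries, we determine the tradeoff up to constants. The optimal error is $\Theta(\sqrt{nk}\,2^{-2s/(3d)})$ over a range that contains every error rate of DP-λCGD. In particular, under single participation, a short seed does the work of $\frac38\log_2 n\pm O(1)$ secret bits per model parameter.

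## 1 Introduction

Matrix factorization mechanisms make private training more accurate by adding noise that later iterations partly cancel (Kairouz et al., 2021; Denisov et al., 2022). The noise to be canceled must remain available to the algorithm and hidden from everyone else. Since a noise vector is as large as the model, much effort has gone into keeping few of them. For example, Dvijotham et al. (2024) obtain nearly optimal single-participation error with $O(\log^2n)$ buffers, and error $O(n^{1/6})$ with one.

Kalinin et al. (2026a) remove the buffer altogether. Their method, DP-λCGD, adds $Z_t-\lambda Z_{t-1}$ at iteration $t$ and recovers $Z_{t-1}$ from the state of a pseudorandom number generator. This lowers the error from the $\Theta(\sqrt{nk})$ of DP-SGD (Abadi et al., 2016) to $\Theta(k+\sqrt k\,n^{1/4})$. The technique has since been used with larger bandwidths (Kalinin et al., 2026b).

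The generator plays different roles in the two algorithms. DP-SGD can switch to true randomness at no cost in memory, whereas DP-λCGD would need its buffer back. This might be an accident of its design. A different method could compress the noise, act nonlinearly on the gradients, or reconstruct what it needs from the models it has already published. We therefore ask: *can any memory-free method beat independent noise without a cryptographic assumption?*

Known space lower bounds for privacy concern other tasks. Dinur et al. (2023) construct a problem that needs large space under cryptographic assumptions. Epasto et al. (2026) prove unconditional bounds that arise from tracking overactive users. In our setting the participation limits are promised in advance, and the difficulty lies in remembering the noise.

**Contribution.** We answer the question for the RMSE and MaxSE objectives, without amplification by subsampling.

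1. With $o(d)$ secret bits, independent Gaussian noise is optimal among all statistically private mechanisms, including the leading constant (Theorem 1).
2. Each additional secret bit per parameter reduces the optimal error at the rate $2^{-2/3}$. Our upper and lower bounds match up to constant factors (Theorem 2).
3. Efficiently improving on DP-SGD with $o(d)$ secret bits is possible if and only if one-way functions exist (Theorem 4).

All proofs are in Appendix B.

## 2 Background

There are $n=kb$ iterations. At iteration $t$, the mechanism receives a sum $x_t\in\mathbb R^d$ of gradients clipped to norm one. Thus $\|x_t\|\le L$, where $L$ is the batch size. A *pattern* is a set of at most $k$ iterations whose pairwise distances are at least $b$. Two streams are *neighbors* if they agree outside a pattern and differ by at most one in norm at each iteration inside it.

**Definition 1 (Secret memory).** A mechanism with *$s$ secret bits* starts from a fixed state $S_0$. At iteration $t$ it sees $x_t$, the state $S_{t-1}$, all its earlier public messages, and fresh randomness. It produces a state $S_t\in\{0,1\}^s$ and a public message containing an estimate $y_t$ of $\sum_{i\le t}x_i$. The sequence of public messages is the *transcript* $Y$.

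Workspace within an iteration is free, and so is the storage of everything already published. DP-SGD has $s=0$, and the secret state of DP-λCGD is its seed.

Throughout, the noise multiplier $\sigma>0$ is a fixed rational number and

$$
d\to\infty,\qquad n\le d,\qquad L/\sqrt{kd}\to\infty,\qquad L\le\operatorname{poly}(d).
$$

The lower bound on $L$ allows a batch gradient to be larger than the noise that DP-SGD adds to it. Some such condition is needed, since always answering zero is accurate when all inputs are small. It places no restriction on mechanisms that generate additive noise without looking at the inputs or the transcript, because these run unchanged for every $L$.

We require the privacy of the Gaussian mechanism with multiplier $\sigma$, in the hypothesis-testing form of Dong et al. (2022). The computational version follows Mironov et al. (2009). A quantity is *negligible* if it is $d^{-\omega(1)}$.

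**Definition 2 (Privacy).** Let $g(a)=\Phi(\Phi^{-1}(a)+1/\sigma)$, where $\Phi$ is the standard normal distribution function. A mechanism is *statistically private* if there is a negligible $\delta$ such that, for all neighbors $x,x'$ and all tests $\mathcal T$,

$$
\Pr[\mathcal T(Y(x))=1]\le g\big(\Pr[\mathcal T(Y(x'))=1]\big)+\delta .
$$

It is *computationally private* if, for each polynomial size bound, this holds for all circuits $\mathcal T$ of that size.

Every $(\epsilon,\delta)$-DP mechanism with constant $\epsilon$ and negligible $\delta$ satisfies this definition for some $\sigma$. The definition is also preserved by negligible changes in acceptance probabilities, because $g$ is concave and $g(a)\le e^{1/(2\sigma^2)}\sqrt a$.

We measure accuracy by

$$
\operatorname{err}_t^2=\sup_x\frac{\mathbb E\|y_t-\sum_{i\le t}x_i\|^2}{d\sigma^2},\qquad
\mathrm{RMSE}^2=\frac1n\sum_t\operatorname{err}_t^2,\qquad
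\mathrm{MaxSE}=\max_t\operatorname{err}_t .
$$

Let $A$ be the lower triangular all-ones matrix, and let $\operatorname{sens}_{k,b}(C)$ be the supremum of $\|C(x-x')\|_F$ over neighbors. For a factorization $A=BC$ and standard Gaussian $Z$, the mechanism $Ax+\sigma\operatorname{sens}_{k,b}(C)BZ$ is statistically private. It has $\operatorname{err}_t=\|B_{t,:}\|\operatorname{sens}_{k,b}(C)$, so our metrics extend the usual ones. DP-SGD has $\mathrm{MaxSE}=\sqrt{nk}$. Kalinin et al. (2026a) prove that, for the best $\lambda$, each metric for DP-λCGD is

$$
\Theta\big(k+\sqrt k\,n^{1/4}\big)=\Theta\Big(\sqrt{nk/\min\{b,\sqrt n\}}\Big).\tag{1}
$$

A mechanism is *efficient* if it is a uniform probabilistic algorithm that runs in time $\operatorname{poly}(d)$ and reads its inputs rounded to $\operatorname{poly}(d)$ bits. In that context, $n,k,L$ are efficiently computable from $d$. One-way functions are required to resist polynomial-size circuits.

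## 3 Memory-Free Mechanisms

With little secret memory, any mechanism is matched at every iteration by one that adds independent noise.

**Theorem 1.** *For every statistically private mechanism with $s=O(d)$ secret bits, there is a positive diagonal matrix $C$ with $\operatorname{sens}_{k,b}(C)\le1$ such that*

$$
\operatorname{err}_t\ge(1-o(1))\,4^{-s/d}\,\|(AC^{-1})_{t,:}\|\qquad\text{for all }t.
$$

*In particular, if $s=o(d)$, then*

$$
\mathrm{MaxSE}\ge(1-o(1))\sqrt{nk},\qquad
\mathrm{RMSE}\ge\frac{1-o(1)}{\sqrt{nb}}\sum_{j=1}^n\sqrt j\ge\Big(\frac23-o(1)\Big)\sqrt{nk}.
$$

DP-SGD attains the bound on MaxSE. For $b=1$, the first bound on RMSE is attained by the diagonal factorization with weights $(n-j+1)^{1/4}$ of Kalinin et al. (2026a).

**Relation to prior work.** The case $s=0$ is a local model in which each batch is a party. There, $\sqrt n$ lower bounds follow from the independence of the inputs given the transcript (Beimel et al., 2008; Chan et al., 2012). We recover this independence by also conditioning on the secret states. We combine it with a bound on Fisher information, obtained from a correlation test in the tradition of fingerprinting attacks (Bun et al., 2014; Dwork et al., 2015).

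## 4 How Much Memory Does Statistical Privacy Need?

Theorem 1 is sharp when $s/d\to0$, but its exponent is loose for larger memories. The next theorem gives the correct one.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for large $d$, every statistically private mechanism with $s$ secret bits satisfies*

$$
\mathrm{RMSE}\ge c\sqrt{nk}\;2^{-2s/(3d)}-\sqrt k-2/\sigma.\tag{2}
$$

*Moreover, fix $\alpha\in(0,1)$ and suppose that $s\le\frac34d\log_2\min\{b,n^{1-\alpha}\}$. Then the optimal RMSE and the optimal MaxSE among these mechanisms are both*

$$
\Theta_{\alpha,\sigma}\big(\sqrt{nk}\;2^{-2s/(3d)}\big).
$$

Taking $\alpha=1/2$ and comparing with (1) gives the amount of memory that regeneration saves.

**Corollary 3.** *To attain error $O(k+\sqrt k\,n^{1/4})$ with statistical privacy, in either metric, it is necessary and sufficient to keep*

$$
\tfrac34\,d\log_2\min\{b,\sqrt n\}\pm O(d)
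$$

*secret bits.*

The constant $3/4$ is the sum of two costs. Suppose we want to multiply the variance of DP-SGD by a small factor $v$. In the simplest version of our construction, the mechanism keeps one noise vector.

- **Precision.** Rounding errors accumulate, so the vector is stored to precision $\sqrt v$. This costs $\frac12\log_2(1/v)$ bits per coordinate.
- **Range.** The vector must hide a gradient for about $1/v$ iterations. An autoregressive process does this with a range of $v^{-1/4}$, which costs another $\frac14\log_2(1/v)$ bits.

The main work is to show that every mechanism pays both costs. We extract an analogue of the stored noise from an arbitrary mechanism by a martingale decomposition, and we observe it through a Gaussian channel. The information that this observation reveals about the state accounts for the $\frac14$. The entropy that remains accounts for the $\frac12$.

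**Relation to prior work.** The construction in Appendix A combines tree aggregation (Dwork et al., 2010; Chan et al., 2011), geometrically decaying buffers (Dvijotham et al., 2024), and lattice smoothing (Micciancio and Regev, 2007; Ling et al., 2014). The $\frac14$ term in the lower bound is in the spirit of Wyner's (1975) common information: the state must make the past and the future conditionally independent.

## 5 Noise Regeneration and One-Way Functions

DP-λCGD avoids these lower bounds because its privacy is computational. We now show that every efficient way of avoiding them yields cryptography.

**Theorem 4.** *Suppose that $b\to\infty$. The following statements are equivalent.*

1. *One-way functions exist.*
2. *For every constant $a>0$, there is an efficient, computationally private mechanism with $s\le d^a$ and $\mathrm{MaxSE}=O(k+\sqrt k\,n^{1/4})$.*
3. *For some constant $a>0$, there is an efficient, computationally private mechanism with $s=o(d)$ and $\mathrm{MaxSE}\le(1-a)\sqrt{nk}$ for all large $d$.*

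*More generally, for any $s$, an efficient and computationally private mechanism that violates (2) for all large $d$ implies the existence of one-way functions.*

Thus an unconditional privacy proof for an efficient memory-free method that improves the MaxSE of DP-SGD by one percent would show that $\mathrm P\ne\mathrm{NP}$. Any such improvement can also be converted into the full polynomial improvement of DP-λCGD.

**Relation to prior work.** Without a memory restriction, separating computational from statistical privacy for a single curator faces black-box barriers (Groce et al., 2011). The separation of Ghazi et al. (2023) uses a specially designed task and strong obfuscation assumptions. Theorem 4 does not address that unrestricted question. It shows that, once secret memory is counted, ordinary prefix sums separate the two notions under the minimal assumption.

The closest analogues that we know are the necessity of one-way functions for efficient online memory checking (Naor and Rothblum, 2009) and of public-key encryption for local pan-privacy (Feldman et al., 2025). In the latter model the adversary sees the state, whereas here the state is hidden and small.

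## Discussion

Kalinin et al. (2026a) note that the generators used in training frameworks are not cryptographically secure. Our results show that the need for a secure generator cannot be designed away. A constant-factor gain over independent noise requires either a cryptographic assumption or secret memory proportional to the model size.

The results are asymptotic and concern prefix-sum error. They give no attack on a particular generator. They assume that old gradients are not recomputed, and they do not cover amplification by subsampling. Our statistical upper bound uses non-explicit lattices and is not claimed to be efficient. The tradeoff under subsampling, and the tradeoff for nonlinear mechanisms with small batches, remain open.

## Appendix A: The Lattice Buffer Algorithm

Let $\varphi_\kappa$ be the density of $N(0,\kappa I_d)$. For every $\kappa>0$, there is a lattice $\Lambda(\kappa)$ of covolume $\mathrm{vol}=2^{-d}(2\pi\kappa)^{d/2}$ such that

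$$
\Big|\mathrm{vol}\sum_{z\in\Lambda(\kappa)}\varphi_{\kappa'}(z-c)-1\Big|\le2^{-d}
\qquad\text{for all }c\in\mathbb R^d,\ \kappa'\ge\kappa.\tag{3}
$$

Indeed, Poisson summation bounds the left side by the sum of $e^{-2\pi^2\kappa\|y\|^2}$ over nonzero vectors $y$ of the dual lattice. By the mean value theorem of Siegel (1945), the average of this sum over lattices of the given covolume is $\mathrm{vol}\int e^{-2\pi^2\kappa\|y\|^2}dy=2^{-d}$.

**Algorithm 1.** The parameters are integers $p\ge1$ and $T\ge2$ with $T^p\le b$. Set

$$
q=\sqrt T,\qquad\mu=1-1/q,\qquad v=T^{-p},\qquad\kappa_0=v/5,\qquad\kappa_j=1/5\quad(j\ge1).
$$

The secret state consists of buffers $u^j\in\Lambda(\kappa_j)$ for $0\le j<p$. The buffers and $y_0$ are initially zero. At iteration $t$:

1. For each $j$ such that $T^j$ divides $t$, replace $u^j$ by a point $z\in\Lambda(\kappa_j)$ drawn with probability proportional to $\varphi_1(z-\mu u^j)$. If $\|z\|^2>4qd$, reset $u^j$ to zero.
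2. Let $\Delta_t$ be the resulting change in $\sum_ju^j$.
3. Draw $w_t\sim N(0,I_d)$ if $T^p$ divides $t$, and $w_t\sim N(0,vI_d)$ otherwise.
4. Publish $y_t=y_{t-1}+x_t+\sigma\sqrt{(3p+1)k}\,(\Delta_t+w_t)$.

## Appendix B: Proofs

Entropies are in nats. For a square-integrable $U\in\mathbb R^M$ and side information $Z$, write

$$
\operatorname{mmse}(U|Z)=\mathbb E\|U-\mathbb E[U|Z]\|^2,\qquad
\mathcal J(U|Z)=\mathbb E\|\nabla_U\ln p(U|Z)\|^2 .
$$

We use three standard facts. Their conditional forms follow by averaging over $Z$, using Jensen's inequality and Cauchy–Schwarz.

**(F1)** By Stam's (1959) inequality and the maximum entropy property of the Gaussian,

$$
\frac M2\ln\frac{2\pi eM}{\mathcal J(U|Z)}\le h(U|Z)\le\frac M2\ln\frac{2\pi e\operatorname{mmse}(U|Z)}M .
$$

**(F2)** By the HWI inequality with zero curvature (Otto and Villani, 2000), any $U'\in\mathbb R^M$ on the same probability space satisfies

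$$
h(U'|Z)-h(U|Z)\le\sqrt{\mathcal J(U|Z)\,\mathbb E\|U'-U\|^2}.
$$

**(F3)** If $O_\gamma=U+\xi/\sqrt\gamma$ for an independent standard Gaussian $\xi$, then (Guo et al., 2005)

$$
I(U;O_1|Z)=\frac12\int_0^1\operatorname{mmse}(U|Z,O_\gamma)\,d\gamma .
$$

### B.1 The hard input distribution

Let $R=L/(2\sqrt d)$ and $\tau^2=(1-d^{-1/3})/d$. Independently draw $X_t\sim N(0,R^2I_d)$ and $\nu_t\sim N(0,\tau^2I_d)$. The input $x_t$ is the projection of $X_t+\nu_t$ onto the ball of radius $L$. One can think of $\nu_t$ as one example's gradient and of $X_t$ as the rest of the batch.

By Gaussian concentration, except with negligible probability, every $\|\nu_t\|$ is at most one and no projection is active. Writing $P_t=\sum_{i\le t}X_i$, the triangle inequality in mean square gives

$$
\sqrt{\operatorname{mmse}(P_t|Y)}\le\sigma\sqrt d\,\operatorname{err}_t+2\sqrt t .\tag{4}
$$

The matrix $X$ is a multiple of $X+\nu$ plus a nondegenerate Gaussian independent of $(X+\nu,Y,S)$. Its conditional densities are therefore smooth, and the differential entropies below are finite.

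By Definition 1, the joint density of $(X,S)$ given $Y$ has the product form $\prod_tF_t(S_{t-1},X_t,S_t)$. This has two consequences.

- **(C1)** Given $(Y,S_t)$, the past $(X_{\le t},S_{\le t})$ and the future $(X_{>t},S_{>t})$ are independent.
- **(C2)** Given $(Y,S)$, the $X_t$ are independent, and the law of $X_t$ depends only on $(Y,S_{t-1},S_t)$.

Let $\bar\nu_t=\mathbb E[\nu_t|X,Y]$. Differentiating the Gaussian convolution gives

$$
\nabla_{X_t}\ln p(X|Y)=-X_t/R^2+\bar\nu_t/\tau^2 .
$$

The two terms are orthogonal in expectation, so

$$
J_t:=\frac1d\,\mathbb E\|\nabla_{X_t}\ln p(X|Y)\|^2=\frac1{R^2}+\frac{\mathbb E\|\bar\nu_t\|^2}{d\tau^4}.\tag{5}
$$

Our lower bounds use privacy only through the next lemma.

**Lemma 5.** *For a statistically private mechanism, $\sum_{t\in Q}J_t\le(1+o(1))/\sigma^2$, uniformly over patterns $Q$. If one-way functions do not exist, the same holds for each efficient, computationally private mechanism along an infinite sequence of dimensions $d$.*

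*Proof.* Suppose that we have an estimator $\hat\nu(X,Y)$ of $\nu_Q=(\nu_t)_{t\in Q}$ whose rows have norm at most one, and that

$$
\mathbb E\|\hat\nu-\bar\nu_Q\|^2=o(1/d).\tag{6}
$$

In the statistical case, take $\hat\nu=\mathbb E[\nu_Q\mathbf 1_G|X,Y]$, where $G$ is the event that all $\|\nu_t\|\le1$. We construct an efficient estimator at the end of the proof.

*The test.* Define

$$
f(X,\nu,Y)=\mathbf 1_G\,\frac{\langle\nu_Q,\hat\nu\rangle-\|\hat\nu\|^2/2}{\tau^2}.
$$

Then $|f|\le2k/\tau^2=O(d^2)$, and (6) gives $\mathbb Ef=\mathbb E\|\bar\nu_Q\|^2/(2\tau^2)+o(1)$.

Let $Y^\circ$ be the transcript obtained when $\nu_Q$ is replaced by zero in the input, and put $f^\circ=f(X,\nu,Y^\circ)$. Since $\nu_Q$ is Gaussian and independent of $(X,Y^\circ)$, we have $\mathbb Ee^{f^\circ}\le1+\Pr[G^c]$.

Fix $(X,\nu)\in G$. The two input streams are neighbors, because projection is a contraction, so privacy applies to the test $f>r$. Outside $G$ this test is constant, and the privacy inequality is trivial. Averaging over $(X,\nu)$ and using the concavity of $g$ gives

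$$
\Pr[f>r]\le g(\Pr[f^\circ>r])+\delta\qquad\text{for all }r.
$$

Write the law of $f^\circ$ as that of $\chi(Z)$, where $\chi$ is nondecreasing and $Z\sim N(0,1)$. Then $g(\Pr[f^\circ>r])=\Pr[\chi(Z+1/\sigma)>r]$. Integrating over $r$ and applying the Donsker–Varadhan inequality to $N(1/\sigma,1)$ and $N(0,1)$ yields

$$
\mathbb Ef\le\mathbb E\chi(Z+1/\sigma)+O(d^2\delta)\le\frac1{2\sigma^2}+\ln\mathbb Ee^{f^\circ}+o(1).
$$

Hence $\mathbb E\|\bar\nu_Q\|^2/\tau^2\le1/\sigma^2+o(1)$. The claim follows from (5), since $k/R^2\to0$ and $d\tau^2\to1$.

*An efficient estimator.* We use the theorem of Impagliazzo and Luby (1989) in the following form. Suppose that one-way functions do not exist and that $(U,Z)$ can be sampled in time $\operatorname{poly}(d)$. Then there are randomized polynomial-size circuits $\mathcal A$ such that, for infinitely many $d$, the laws of $(\mathcal A(Z),Z)$ and $(U,Z)$ are within total variation distance $d^{-3}$.

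Round $X$ and $\nu$ to $X'$ and $\nu'$, using polynomially many more bits than the mechanism reads. Let $Y'$ be the transcript produced from these rounded values. The triple $(X',\nu',Y')$ is efficiently samplable up to negligible error. The mechanism reads the same input in both experiments except with negligible probability, so we can couple them with $\Pr[Y\ne Y']$ negligible. Moreover, the law of $\nu'$ given $(X,Y')$ depends only on $(X',Y')$.

The left side of (6) is the excess squared risk of $\hat\nu$ over the best estimator of $\nu_Q$. Passing to the rounded experiment and projecting the rows of $\nu'$ onto the unit ball changes the optimal risk, and the risk of every estimator with rows in the unit ball, by negligible amounts. It therefore suffices to obtain excess risk $o(1/d)$ in that experiment.

Apply the theorem with $U=\nu'$ and $Z=(X',Y')$. Take $d^3$ independent outputs of $\mathcal A$, project their rows in $Q$ onto the unit ball, and average them. The expected squared bias and the variance are both $O(k/d^3)=o(1/d)$. Fixing the best coins gives a polynomial-size circuit satisfying (6).

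For fixed $(X,\nu)$, a polynomial-size circuit can now compute $f$ within $1/d$. Running the argument above on this approximation changes the bounds by $o(1)$ and uses only computational privacy. ∎

### B.2 Proof of Theorem 1

Conditioning on two states removes at most $2s\ln2$ nats of entropy. By (F1),

$$
h(X_i|Y,S_{i-1},S_i)\ge h(X_i|Y,X_{-i})-2s\ln2\ge\frac d2\ln\frac{2\pi e}{J_i}-2s\ln2 .
$$

Using (C2) and the other half of (F1), we obtain

$$
\operatorname{mmse}(P_t|Y)\ge\operatorname{mmse}(P_t|Y,S)=\sum_{i\le t}\operatorname{mmse}(X_i|Y,S_{i-1},S_i)\ge d\,16^{-s/d}\sum_{i\le t}\frac1{J_i}.
$$

A diagonal matrix has squared sensitivity $\max_Q\sum_{t\in Q}C_{tt}^2$. By Lemma 5, we can therefore take $C_{tt}=(1-o(1))\sigma\sqrt{J_t}$ with sensitivity at most one. Row $t$ of $AC^{-1}$ has norm $(\sum_{i\le t}C_{ii}^{-2})^{1/2}\ge\sqrt t$. The term $2\sqrt t$ in (4) thus contributes a relative error $O(d^{-1/2})$, which proves the first claim.

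The residue classes modulo $b$ are patterns, so $\sum_tC_{tt}^2\le b$. Cauchy–Schwarz gives

$$
\sum_tC_{tt}^{-2}\ge\frac{n^2}b=nk,\qquad
\sum_t(n-t+1)C_{tt}^{-2}\ge\frac1b\Big(\sum_{j=1}^n\sqrt j\Big)^2 .
$$

These imply the bounds on MaxSE and RMSE. ∎

### B.3 Proof of the lower bound in Theorem 2

**Lemma 6.** *Consider $N$ iterations of the experiment in B.1, with $X$ multiplied by any positive constant. Suppose that $\sum_{t\le N}J_t\le N$ and $\operatorname{mmse}(P_N|Y)\le Ndv$ for some $v\ge1/N$. Then, with an absolute implied constant,*

$$
s\ln2\ge d\Big(\frac34\ln\frac1v-O(1)\Big).
$$

*Proof.* We may assume that $v\le1/64$. Define

$$
W_t=\mathbb E[P_N|Y,X_{\le t},S_{\le t}]-\mathbb E[P_N|Y],\qquad w_t=W_t-W_{t-1},\qquad u_t=P_t-W_t .
$$

The $w_t$ are martingale differences and $W_0=0$. Hence the numbers $v_t=\mathbb E\|w_t\|^2/d$ satisfy $\sum_tv_t\le Nv$. By (C1),

$$
u_t=\mathbb E[P_N|Y]-\mathbb E[P_N-P_t|Y,S_t],
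$$

so $u_t$ is a function of $(Y,S_t)$.

Regard $P,u,W$ as $N\times d$ matrices. Let $O_\gamma=u+\xi/\sqrt\gamma$, where $\xi$ is an independent standard Gaussian matrix, and put $h_\gamma=\frac12\ln(2\pi e/\gamma)$. Subadditivity of entropy gives

$$
Ns\ln2\ge\sum_tH(S_t|Y)\ge\sum_tI(S_t;O_1|Y)+H(S|Y,O_1).\tag{7}
$$

We bound the last term in Step 1 and the sum in Steps 2–4.

*Step 1: the cost of precision.* Let $D=A^{-1}$ be the difference matrix, which has determinant one. Then $DO_1=X-w+D\xi$, so $\mathbb E\|DO_1-X\|^2\le3Nd$. Since $\mathcal J(X|Y)\le Nd$, (F2) gives $h(O_1|Y)\le h(X|Y)+\sqrt3Nd$. Conditioning on $u$ shows that $h(O_1|Y,X)\ge Ndh_1$. Therefore

$$
h(X|Y,O_1)=h(X|Y)-h(O_1|Y)+h(O_1|Y,X)\ge Nd(h_1-\sqrt3).
$$

On the other hand, $X-w=Du$ is determined by $(Y,S)$, so $h(X|Y,O_1,S)\le\frac{Nd}2\ln(2\pi ev)$. It follows that

$$
H(S|Y,O_1)\ge I(S;X|Y,O_1)\ge Nd\Big(\frac12\ln\frac1v-\sqrt3\Big).\tag{8}
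$$

*Step 2: correlations must pass through the state.* Let $\tilde u=u-\mathbb E[u|Y,O_\gamma]$ and $K_\gamma=\mathbb E[\tilde u\tilde u^\top]/d$. Define $K_\gamma^{(t)}$ in the same way, conditioning also on $S_t$. The observation $O_1$ depends on $S_t$ only through $u$, so (F3) gives

$$
I(S_t;O_1|Y)=I(u;O_1|Y)-I(u;O_1|Y,S_t)=\frac d2\int_0^1\operatorname{tr}\big(K_\gamma-K_\gamma^{(t)}\big)\,d\gamma .
$$

The matrix $K_\gamma-K_\gamma^{(t)}$ is positive semidefinite by the law of total covariance. The likelihood of $O_\gamma$ factorizes over time, so (C1) continues to hold after conditioning on $O_\gamma$. Hence $K_\gamma^{(t)}(i,j)=0$ whenever $i\le t\le j$.

A positive semidefinite matrix $M$ satisfies $M_{ii}+M_{jj}\ge2|M_{ij}|$. Applying this to the disjoint pairs $(t-l,t+l)$ shows that the trace is at least $\sum_{i+j=2t}|K_\gamma(i,j)|$. Summing over $t$ gives

$$
\sum_tI(S_t;O_1|Y)\ge\frac d2\int_0^1\sum_{i\equiv j\ (\mathrm{mod}\ 2)}|K_\gamma(i,j)|\,d\gamma .\tag{9}
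$$

*Step 3: a determinant bound.* Let $V=\operatorname{diag}(v_t)$, so that $\mathbb E[WW^\top]/d=AVA^\top$. We claim that

$$
\ln\det(I+\gamma AVA^\top)\le N\sqrt{\gamma v}.\tag{10}
$$

This determinant equals that of the tridiagonal matrix $DD^\top+\gamma V$. Its pivots in Gaussian elimination are $1+z_t$, where $z_0=0$ and

$$
z_t=\gamma v_t+\frac{z_{t-1}}{1+z_{t-1}}.
$$

Summing the recursion gives $\sum_tz_t^2/(1+z_t)\le\gamma Nv$. Now (10) follows from $\ln(1+z)\le z/\sqrt{1+z}$ and Cauchy–Schwarz.

*Step 4: privacy forces large correlations.* Fix $\gamma\in[64v,1]$ and set

$$
\eta=(v/\gamma)^{1/6}\le\tfrac12,\qquad m=2\lceil1/(\gamma\eta^2)\rceil .
$$

Then $2\le m\gamma\eta^2\le4$ and $m/N\le mv\le4\eta^4$.

Choose a residue class modulo $m/2$ on which the sum of the $J_t$ is at most $2N/m$. Starting at its first element, place as many consecutive blocks of length $m$ as fit in $\{1,\dots,N\}$. Their number $r$ satisfies

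$$
N\ge mr\ge N-2m\ge N(1-8\eta^4)\ge N/2 .
$$

For each block, let $\psi$ equal $m^{-1/2}$ on its first half, $-m^{-1/2}$ on its second half, and zero elsewhere. These vectors form the rows of a matrix $\Psi$. Complete $\Psi$ to an orthogonal matrix by adding rows $\Psi_\perp$, and put $a=\Psi P$ and $a_\perp=\Psi_\perp P$.

Shifting $P$ along $\psi$ shifts $X$ by $m^{-1/2}(1,-2,1)$ at three times in the chosen residue class. The last time is omitted if it exceeds $N$. Each time is used by at most two blocks, so Cauchy–Schwarz gives

$$
\mathcal J(a|Y,a_\perp)\le\frac{12d}m\cdot\frac{2N}m=O(rd\gamma\eta^2).\tag{11}
$$

The tail sums $\sum_{i\ge t}\psi_i$ vanish outside the block and are at most $\sqrt m/2$ in absolute value. By orthogonality of the $w_t$,

$$
\mathbb E\|\Psi W\|^2\le\tfrac m4\,Ndv=O(rd\eta^2/\gamma).\tag{12}
$$

Since $\Psi O_\gamma-a=\Psi(\xi/\sqrt\gamma-W)$, equations (11) and (12) together with (F2) imply

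$$
h(\Psi O_\gamma|Y,a_\perp)\le h(a|Y,a_\perp)+O(rd\eta).
$$

In the remaining directions, $\Psi_\perp O_\gamma-a_\perp=\Psi_\perp(\xi/\sqrt\gamma-W)$. A random matrix $Z$ with $d$ columns has entropy at most $\frac d2\ln\det(2\pi e\,\mathbb E[ZZ^\top]/d)$. Eigenvalue interlacing and (10) therefore give

$$
h(\Psi_\perp O_\gamma|Y,a_\perp)\le(N-r)dh_\gamma+\tfrac d2N\sqrt{\gamma v}\le(N-r)dh_\gamma+4rd\eta .
$$

We also have $h(O_\gamma|Y,P)\ge Ndh_\gamma$. Combining the last three bounds,

$$
h(a|Y,a_\perp,O_\gamma)=h(a|Y,a_\perp)-h(O_\gamma|Y,a_\perp)+h(O_\gamma|Y,P)\ge rd\,(h_\gamma-O(\eta)).
$$

By (F1), $\operatorname{mmse}(a|Y,O_\gamma)\ge(1-O(\eta))\,rd/\gamma$. Since $\Psi u=a-\Psi W$, the triangle inequality and (12) give the same bound for $\Psi u$. In other words,

$$
\operatorname{tr}(\Psi K_\gamma\Psi^\top)\ge(1-O(\eta))\,r/\gamma .
$$

Split each $\psi$ into its parts on even and odd indices. Since $K_\gamma$ is positive semidefinite,

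$$
\psi^\top K_\gamma\psi\le2\psi_{\rm even}^\top K_\gamma\psi_{\rm even}+2\psi_{\rm odd}^\top K_\gamma\psi_{\rm odd}
\le\frac2m\sum_{\substack{i,j\text{ in the block}\\ i\equiv j\ (\mathrm{mod}\ 2)}}|K_\gamma(i,j)| .
$$

Summing over the blocks shows that the integrand in (9) is at least $(1-O(\eta))N/(2\gamma)$. Because $\int_{64v}^1(v/\gamma)^{1/6}\,d\gamma/\gamma\le3$, we conclude that

$$
\sum_tI(S_t;O_1|Y)\ge Nd\Big(\frac14\ln\frac1v-O(1)\Big).
$$

Substituting this bound and (8) into (7) proves the lemma. ∎

To prove (2), choose $N\ge n/2$ with $\operatorname{err}_N\le\sqrt2\,\mathrm{RMSE}$, and stop the mechanism after iteration $N$. By (5) and Jensen's inequality, stopping does not increase any $J_t$. Applying Lemma 5 to the residue classes modulo $b$ gives

$$
\sum_{t\le N}J_t\le\frac{2b}{\sigma^2}\le\frac{4N}{k\sigma^2}.
$$

Multiplying $X$ by $2/(\sigma\sqrt k)$ makes this sum at most $N$. Lemma 6 then applies with

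$$
v=\max\Big\{\frac1N,\ \frac{4\operatorname{mmse}(P_N|Y)}{\sigma^2kNd}\Big\},
$$

where $P_N$ is the unscaled sum. It gives $\sqrt v\ge c_0\,2^{-2s/(3d)}$ for an absolute constant $c_0>0$. By (4) and $N\le d$,

$$
\operatorname{err}_N\ge\tfrac12\sqrt{kN}\,\big(c_0\,2^{-2s/(3d)}-N^{-1/2}\big)-2/\sigma ,
$$

which proves (2).

In the range of $s$ stated in the theorem, $\sqrt{nk}\,2^{-2s/(3d)}\ge\sqrt k\,n^{\alpha/2}$. The first term of (2) therefore dominates once $n$ exceeds a constant depending on $\alpha$ and $\sigma$. For smaller $n$ we have $s=O(d)$, and the bounds in B.2 give $\mathrm{RMSE}=\Omega(\sqrt{nk})$. Finally, $\mathrm{MaxSE}\ge\mathrm{RMSE}$. ∎

### B.4 Proof of the upper bound in Theorem 2

**Lemma 7.** *Algorithm 1 is statistically private and satisfies*

$$
s\le d\Big(\frac34\log_2T^p+6p\Big),\qquad
\mathrm{MaxSE}^2\le(3p+1)\,k\,\big(4p^2\sqrt T+2nT^{-p}\big).
$$

*Proof. Memory.* Every point with $\|z\|^2\le4qd$ has $\varphi_q(z)\ge(2\pi q)^{-d/2}e^{-2d}$. By (3), buffer $j$ takes at most $2(2e^2)^d(q/\kappa_j)^{d/2}$ values. Taking logarithms and summing over $j$ gives the bound on $s$.

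*Error.* Before scaling, the accumulated noise is $E_t=\sum_ju^j_t+\sum_{i\le t}w_i$. The first sum has squared norm at most $4p^2qd$. The second is centered and independent of the first, with variance at most $2nv$ per coordinate.

*Privacy of a continuous version.* First remove the resets and replace each lattice draw by $\mu u^j+N(0,I_d)$. Then $E=BZ$ for a matrix $B$ and standard Gaussian $Z$.

Consider one coordinate, and call the squared norm of a shift of $Z$ its *cost*. Raising a buffer by one for at most $T$ consecutive updates, while leaving its other values unchanged, costs at most

$$
1+(T-1)(1-\mu)^2+\mu^2\le3.\tag{13}
$$

Given $t$, let $t_j$ be the least multiple of $T^j$ that is at least $t$. Raise buffer $j$ by one on $[t_j,t_{j+1})$ for each $j<p$, and raise $w_{t_p}$ by one, ignoring times after $n$. This raises $E_i$ by one exactly for $i\ge t$. Taking these shifts as the columns of $C$ gives $BC=A$.

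Column $t$ has squared norm at most $3p+1$ and involves only variables drawn during $[t,t+T^p)$. Since $T^p\le b$, the columns in a pattern have disjoint supports. Hence $\operatorname{sens}_{k,b}(C)^2\le(3p+1)k$, and the continuous version is private. It remains to show that Algorithm 1 is negligibly far from it in total variation.

*Resets.* Consider the lattice process without resets. By (3), a draw $z$ with center $c$ satisfies

$$
\mathbb Ee^{\langle a,z-c\rangle}\le(1+O(2^{-d}))\,e^{\|a\|^2/2}.
$$

Since $\sum_i\mu^{2i}\le q$, iterating gives $\mathbb Ee^{\langle a,u^j_t\rangle}\le2e^{q\|a\|^2/2}$. Averaging over $a\sim N(0,I_d/(2q))$ yields $\mathbb Ee^{\|u^j_t\|^2/(4q)}\le2\cdot2^{d/2}$. By Markov's inequality and a union bound, the probability of any reset is at most $2np(\sqrt2/e)^d$.

*Lattices.* We make the buffers continuous in the order $j=0,1,\dots,p-1$. At stage $j$, condition on the independent higher buffers and subtract them from $E$. Let $z_1,\dots,z_l$ be the successive values of buffer $j$. When this buffer is continuous, $(z,E)$ has a Gaussian density

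$$
\rho(z,E)=\rho(E)\prod_{i=1}^l\varphi_{\kappa'_i}\big(z_i-c_i(z_{<i},E)\big).
$$

We claim that $\kappa'_i\ge\kappa_j$. By Cauchy–Schwarz, it suffices to find a shift of cost at most $1/\kappa_j$ that raises $z_i$ by one and fixes $E$ and the other $z$'s. Raising $z_i$ costs at most $2$.

- For $j=0$, we restore $E$ by changing two consecutive $w$'s, at cost at most $2/v$.
- For $j\ge1$, we restore $E$ by lowering buffer $j-1$ while $z_i$ is held, at cost at most $3$ by (13).

In both cases the total is at most $1/\kappa_j$, which proves the claim.

Now let buffer $j$ lie on its lattice. Applying (3) to the normalizing constants shows that the density of $E$ is

$$
(1+O(n2^{-d}))\sum_{z\in\Lambda(\kappa_j)^l}\mathrm{vol}^l\,\rho(z,E).
$$

Sum over $z_l,z_{l-1},\dots,z_1$ in this order, using (3) each time. The result is $(1+O(n2^{-d}))\rho(E)$. All $p$ stages together therefore change the law of $E$ by $O(np2^{-d})$ in total variation. ∎

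Given $s$ in the range of Theorem 2, set

$$
p=\lceil1/\alpha\rceil,\qquad T=\big\lfloor2^{4(s/d-6p)/(3p)}\big\rfloor .
$$

If $T<2$, then $s=O_\alpha(d)$ and DP-SGD suffices. Otherwise, $T^p=\Theta_\alpha(2^{4s/(3d)})$ and $T^p\le\min\{b,n^{1-\alpha}\}$. In particular, $\sqrt T\le n^\alpha\le nT^{-p}$. Lemma 7 gives a mechanism with at most $s$ secret bits and $\mathrm{MaxSE}^2=O_\alpha(nk\,2^{-4s/(3d)})$. ∎

### B.5 Proof of Theorem 4

*1 implies 2.* By Håstad et al. (1999), one-way functions yield a secure pseudorandom generator that stretches $\lfloor d^a\rfloor$ bits to any polynomial length. Run DP-λCGD with Gaussian samples computed from the generator's output, and keep only the seed as the secret state.

Read inputs and compute samples to precision $2^{-d}$, truncate standard Gaussian samples at magnitude $d$, and round the published updates to precision $2^{-\lfloor d/2\rfloor}$. With truly random bits, the transcript is negligibly far from a rounding of the exact Gaussian mechanism, so it is statistically private. Replacing those bits by pseudorandom ones changes the acceptance probability of each polynomial-size test negligibly. The mechanism is therefore computationally private.

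The squared norm of the accumulated noise is efficiently computable and polynomially bounded, so its expectation also changes negligibly. The error bound follows from (1).

*2 implies 3.* Take $a=1/2$. The ratio of $k+\sqrt k\,n^{1/4}$ to $\sqrt{nk}$ is $b^{-1/2}+n^{-1/4}$, which tends to zero.

*3 implies 1.* Suppose that one-way functions do not exist. Then the conclusion of Lemma 5 holds for the given mechanism along an infinite sequence of dimensions. The proof of Theorem 1 uses privacy only through that conclusion, so $\mathrm{MaxSE}\ge(1-o(1))\sqrt{nk}$ along this sequence. This contradicts statement 3.

The proof of (2) also uses privacy only through Lemma 5. Without one-way functions, every efficient, computationally private mechanism therefore satisfies (2) for infinitely many $d$. This proves the final claim. ∎
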